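# FINITE REDUCTION IN SEMI-INFINITE PROGRAMMING WITHOUT AN IMPLICIT FUNCTION THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A necessary and sufficient condition is given for a $C^1$ semi-infinite constraint with a compact index set to be replaceable, on a compact set, by finitely many $C^1$ constraints with the same maximum and the same first order behaviour. The condition is that the extreme active gradients admit a multiplicity whose sum does not increase when they split. If the global maximizers admit such a multiplicity, with total $M\ge2$, and the index set lies in $\mathbb R^p$, then $(p+1)(M-1)$ constraints suffice, and $p(M-1)+1$ can be necessary. For analytic data on compact subanalytic sets a reduction exists whenever each point has finitely many global maximizers. For $C^\infty$ data this is false. However, for $C^\infty$ data and a regular index set, maximizers of Milnor number at most $\kappa$ yield a local reduction of class $C^{1,1/\kappa}$. For odd $\kappa$ this exponent is best possible.

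## 1 Introduction.

Much of the theory of Semi-Infinite Programming (SIP) rests on local reduction, in which the semi-infinite constraint is replaced by finitely many differentiable ones. The classical reduction theorem [14,15] obtains these from an implicit function theorem, and requires every global maximizer of the constraint function to be nondegenerate. It extends to strongly stable maximizers [16], still with one constraint for each.

Nondegeneracy is generic at local minimizers [13], but not at all points. For example, the maximizer of $-t^4+x_1t^2+x_2t$ splits in two near $x=0$, and small smooth perturbations do not prevent this. Generic singularities of this kind were studied by Bryzgalova [4] and Matov [17].

Price and Coope [19] showed that an $L_\infty$ exact penalty method needs no implicit function theorem for global convergence. Their hypothesis on the constraint is that each point has finitely many global maximizers. In their Appendix B they caution that the problem formed from the branches of these maximizers may have infinitely many constraints, and so need not be a nonlinear programme. This leaves open whether some other finite family of constraints would serve. The present paper determines exactly when one does. No earlier necessary and sufficient condition is known to me.

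The problem considered is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad g(x,t)\le0\quad\forall t\in T. \tag{1}$$

Throughout, $T\subset\mathbb R^p$ and $X\subset\mathbb R^n$ are compact and non-empty, $f$ is $C^1$, and $g$ and $\nabla_xg$ are continuous on $\mathbb R^n\times T$. Let $G(x)=\max_{t\in T}g(x,t)$, and let $\Gamma(x)$ be the set of global maximizers.

The criterion is theorem 4.1. Theorem 4.2 bounds the number of constraints in terms of $p$, and theorems 4.3 and 4.4 treat analytic and smooth data. Section 5 examines how far these results can be improved.

The main difficulty is topological. Maximizers can merge, vanish, and be permuted along closed paths, so they cannot in general be numbered continuously. It is shown that a longer list, with some idle entries, can be. Lipschitz multiple-valued maps were already known to decompose into countably many measurable Lipschitz pieces [6]. Here the pieces must be closed and finite in number. A related use of redundancy to restore continuity appears in [9].

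## 2 The reduced problem.

Any closed set is the zero set of a smooth non-negative function, so a useful reduction must preserve more than the feasible region. Put

$$\partial G(x)=\operatorname{conv}\{\nabla_xg(x,t):t\in\Gamma(x)\}.$$

**Definition 2.1** Functions $c_1,\dots,c_N\in C^1(\mathbb R^n)$ form a *reduction on* $X$ iff, for all $x\in X$,

$$\max_i c_i(x)=G(x)\quad\text{and}\quad\operatorname{conv}\{\nabla c_i(x):c_i(x)=G(x)\}=\partial G(x).$$

The reduction is of class $C^{1,\alpha}$, where $0<\alpha\le1$, iff each $\nabla c_i$ is $\alpha$-Hölder on bounded sets. □

At interior points of $X$ the second equation follows from the first, by Danskin's theorem. On $X$, problem (1) and the programme with constraints $c_i\le0$ have the same feasible points and the same $L_\infty$ penalty functions. They also have the same Karush–Kuhn–Tucker points, and satisfy the Mangasarian–Fromovitz condition at the same points.

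The first result converts a continuous choice of active gradients into a constraint.

**Proposition 2.2** *Let $D\subseteq X$ be compact and non-empty. Let $v:D\to\mathbb R^n$ be continuous, with $v(y)=\nabla_xg(y,t(y))$ for some $t(y)\in\Gamma(y)$. Then there is a $c\in C^1(\mathbb R^n)$ with $c=G$ and $\nabla c=v$ on $D$, and $c<G$ on $X\setminus D$. Either of the following can also be arranged.*

1. *If $\nabla_xg$ is locally Lipschitz and $v$ is $\alpha$-Hölder, then $c$ is of class $C^{1,\alpha}$.*
2. *If, for some $\gamma>0$, every $g(\cdot,t)-\frac\gamma2\|\cdot\|^2$ is convex, then $c$ is convex.*

**Proof.** For $y,z\in D$ let $R(y,z)=G(z)-G(y)-v(y)^T(z-y)$. As $G(z)\ge g(z,t(y))$, it follows that $R(y,z)\ge-o(\|z-y\|)$, uniformly on $D$. Also

$$R(y,z)+R(z,y)=(v(z)-v(y))^T(z-y).$$

Hence $R(y,z)=o(\|z-y\|)$ uniformly. Whitney's extension theorem [20, ch. VI] gives $\tilde c\in C^1(\mathbb R^n)$ with $\tilde c=G$ and $\nabla\tilde c=v$ on $D$.

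Let $x\in X$, let $y$ be a nearest point of $D$, and put $r=\|x-y\|$. The functions $\tilde c$ and $g(\cdot,t(y))$ have the same value and gradient at $y$. Therefore

$$\tilde c(x)-G(x)\le r\omega(r),$$

where $\omega$ is continuous, strictly increasing, independent of $x$, and zero at zero.

Let $\Delta$ be a regularized distance to $D$ [20, ch. VI]. It is smooth off $D$, and satisfies $r\le\Delta\le Cr$, $\|\nabla\Delta\|\le C$, and $\|\nabla^2\Delta\|\le C/r$. Then

$$c(x)=\tilde c(x)-\int_0^{2\Delta(x)}\omega(s)\,ds$$

has the required properties.

In case 1, $R(y,z)=O(\|z-y\|^{1+\alpha})$, so $\tilde c$ can be taken of class $C^{1,\alpha}$, with $\omega(r)=Cr^\alpha$. The subtracted term is then a multiple of $\Delta^{1+\alpha}$, which is also of this class.

In case 2, define instead

$$m(x)=\max_{y\in D}\left[G(y)+v(y)^T(x-y)+\tfrac\gamma4\|x-y\|^2\right].$$

This function is strongly convex, equals $G$ on $D$, and is at most $G-\frac\gamma4r^2$ everywhere. At $y\in D$ the maximum is attained only by $y$, so $\nabla m(y)=v(y)$.

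A locally strongly convex function on an open set can be approximated by a smooth locally convex one, to within any positive continuous error function [12]. Choose such a $c$ off $D$ with $|c-m|\le\frac\gamma8r^2$, and put $c=m$ on $D$. Then $c$ is differentiable everywhere, $c<G$ off $D$, and $c$ lies above its tangent plane at each point of $D$. Thus $c$ has a local supporting plane at every point. It is therefore convex, and hence $C^1$. □

The notion which replaces nondegeneracy is defined next.

**Definition 2.3** Let $K\subset X\times\mathbb R^d$ be compact and non-empty, and let $K_x$ denote its part lying over $x$. A *multiplicity* on $K$ is a function $w:K\to\{1,2,\dots\}$ such that each $e\in K$ has a neighbourhood $U$ satisfying

$$\sum_{e'\in U\cap K_y}w(e')\le w(e)\qquad\forall y\in X.$$

Its *total* is $\max_x\sum_{e\in K_x}w(e)$. □

The total is finite by compactness. The existence of a multiplicity can be tested by an iteration in the spirit of Glaeser's refinement [11]. Put $w_0=1$, and

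$$w_{k+1}(e)=\inf_U\ \sup_{y\in X}\sum_{e'\in U\cap K_y}w_k(e'), \tag{2}$$

where $U$ ranges over the open neighbourhoods of $e$.

**Proposition 2.4** *The set $K$ has a multiplicity iff the functions $w_k$ are uniformly bounded. If they are bounded by an integer $B$, then $w_B$ is the least multiplicity.*

**Proof.** The $w_k$ are upper semi-continuous and increase with $k$. By induction, every multiplicity bounds all of them.

Suppose they are bounded by $B$. It is shown by induction that

$$w_{k+1}(e)>w_k(e)\quad\Longrightarrow\quad w_{k+1}(e)\ge k+2.$$

This is clear for $k=0$. For $k\ge1$, take $U$ so small that it attains the infima defining both $w_k(e)$ and $w_{k+1}(e)$. Then $w_k\le w_k(e)$ on $U\cap K$.

Choose $y$ for which the sum of $w_k$ over $U\cap K_y$ is $w_{k+1}(e)$. This set has at least two points. The sum of $w_{k-1}$ over it is at most $w_k(e)$, so one of its points has $w_k>w_{k-1}$, and hence $w_k\ge k+1$. Thus the sum of $w_k$ is at least $k+2$.

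It follows that $w_{B+1}=w_B$. As the infimum in (2) is attained, $w_B$ is a multiplicity. □

## 3 Existence of a finite list of branches.

Let $\mathcal S_M(\mathbb R^d)$ be the space of multisets $S=[t_1]+\dots+[t_M]$ of $M$ points of $\mathbb R^d$, with the metric

$$\delta(S,S')=\min_\pi\sum_j\|t_j-t'_{\pi(j)}\|,$$

where $\pi$ ranges over permutations. Two known facts are used. Firstly,

$$\delta(W+S,W+S')=\delta(S,S'), \tag{3}$$

by Kantorovich–Rubinstein duality. Secondly, by a theorem of Almgren [5, theorem 2.1], there is a bi-Lipschitz embedding $\xi$ of $\mathcal S_M(\mathbb R^d)$ in a Euclidean space, and a Lipschitz map $\rho$ from that space to $\mathcal S_M(\mathbb R^d)$, with $\rho(\xi(S))=S$. The map $\xi$ consists of the sorted projections of $S$ on finitely many lines.

The next result deals with points which vanish.

**Proposition 3.1** *If $K$ has a multiplicity $w$ with total $M$, then there is a continuous $S:X\to\mathcal S_M(\mathbb R^d)$ such that $t\in S(x)$ whenever $(x,t)\in K$.*

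**Proof.** Let $W(x)=\sum_tw(x,t)[t]$, and let $X_k$ be the set on which $W$ has at least $k$ points, counting repetitions. By compactness and definition 2.3, as $x\to x_0$ the multiset $W(x)$ is within $o(1)$ of some sub-multiset of $W(x_0)$. Hence $X_k$ is closed, and $W$ is continuous on $X_k\setminus X_{k+1}$.

On $X_M$ put $S=W$. Suppose a continuous $S$ containing $W$ has been defined on $X_{k+1}$. Extend it continuously to $X$, using $\xi$, Tietze's theorem, and $\rho$. On $Y=X_k\setminus X_{k+1}$ define

$$\eta(x)=\operatorname{dist}(x,X_{k+1})+\inf_{R\in\mathcal S_{M-k}(\mathbb R^d)}\delta(W(x)+R,S(x)).$$

This function is continuous, and tends to zero as $x$ tends to any point of $X_{k+1}$.

Each $y\in Y$ has a neighbourhood in $Y$ on which a fixed multiset $R_y$ satisfies $\delta(W(x)+R_y,S(x))<\eta(x)$. Where two such neighbourhoods meet, (3) gives $\delta(R_y,R_{y'})<2\eta(x)$. Take a subordinate partition of unity $\{\chi_y\}$ and, using Almgren's maps for $M-k$ points, put

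$$R(x)=\rho\Big(\sum_y\chi_y(x)\,\xi(R_y)\Big).$$

Then $R$ is continuous, and $\delta(W(x)+R(x),S(x))\le C\eta(x)$. Redefining $S$ to be $W+R$ on $Y$ gives a continuous map on $X_k$ which contains $W$. The process ends with $X_0=X$. □

It remains to list the points of a multiset continuously. Define

$$\ell_d(M)=\begin{cases}M&\text{if }d=1\text{ or }M=1,\\ (d+1)(M-1)&\text{otherwise.}\end{cases}$$

The places in the list are shared out by matrices. A cluster of nearby points receives its share without regard to its internal shape, and then divides that share among its members. The construction is modelled on maps out of the Fulton–MacPherson operad [10], but no knowledge of operads is needed.

Fix $d\ge2$, and write $\ell=\ell_d$. A *configuration* is a finite set $C\subset\mathbb R^d$ with positive integer weights $w(t)$, whose sum is $w(C)$. Let $P(C)$ be the set of non-negative matrices such that:

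- there are $\ell(w(C))$ rows, and a block of $\ell(w(t))$ columns for each $t\in C$;
- each column sums to one;
- each row has at most one non-zero entry.

Call $I\subset C$ *tight* if $2\le|I|<|C|$ and

$$\operatorname{diam}I\le4^{-|C|}\operatorname{dist}(I,C\setminus I).$$

Let $C/I$ be formed by replacing $I$ with its weighted barycentre, to which the weight $w(I)$ is given.

**Proposition 3.2** *A matrix $\Phi(C)\in P(C)$ can be assigned to every configuration so that the following hold.*

1. *$\Phi$ is unchanged by translations and positive scalings. It is continuous while the points move without colliding.*
2. *If $I$ is tight, then*
$$\Phi(C)=\Phi(C/I)\,\big(\Phi(I)\oplus\mathrm{Id}\big), \tag{4}$$
*where $\Phi(I)$ acts on the block belonging to the barycentre of $I$.*
3. *Let $C_k$ and $C_k'$ be sequences of labelled configurations with the same fixed weights. If the distances between corresponding points are $o(\sigma_k)$, where $\sigma_k$ is the least distance between points of $C_k$, then $\Phi(C_k)-\Phi(C_k')\to0$.*

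**Proof.** Use induction on $r=|C|$, with $\Phi=\mathrm{Id}$ for $r=1$. If $C$ has a tight subset, define $\Phi(C)$ by (4). The product lies in $P(C)$. It must be shown not to depend on the tight subset chosen.

Let $I\ne J$ be tight. They are disjoint or nested. Otherwise, points $a\in I\cap J$, $b\in I\setminus J$, and $c\in J\setminus I$ would satisfy both $\|a-b\|<\|a-c\|$ and the reverse inequality.

Suppose $J\not\subset I$. Collapsing $I$ does not increase the diameter of $J$, and at most halves its distance from the other points. So the image of $J$ is tight in $C/I$. If $I\subset J$, then also $I$ is tight in $J$. By induction, the two versions of (4) both equal

$$\Phi((C/I)/J)\,\big(\Phi(I)\oplus\Phi(J)\oplus\mathrm{Id}\big)$$

in the disjoint case, and both equal

$$\Phi(C/J)\,\big(\Phi(J/I)\oplus\mathrm{Id}\big)\big(\Phi(I)\oplus\mathrm{Id}\big)$$

when $I\subset J$.

Now fix the weights and label the points. Normalize so that the barycentre is zero and $\sum w(t)\|t\|^2=1$. The resulting space $\mathcal C$ has dimension $d(r-1)-1$. The weight-preserving permutations of the labels act freely on it.

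The set $Z\subset\mathcal C$ of configurations having a tight subset is closed and semialgebraic. On $Z$, the map $\Phi$ is continuous and equivariant. Every configuration sufficiently close to a collision lies in $Z$, so the closure $Y$ of $\mathcal C\setminus Z$ is compact. Triangulate the quotient of the semialgebraic pair $(Y,Y\cap Z)$ by the permutations, and lift the triangulation.

The columns of a matrix in $P(C)$ are points of a simplex with pairwise disjoint supports. By [3], the space of such matrices is $(s-1)$-connected, where $s\ge0$ is the number of rows minus the number of columns. As $\ell(w)\le(d+1)(w-1)+1$, and $w(C)\ge2$,

$$s\ge(d+1)(w(C)-1)-\big[(d+1)(w(C)-r)+r\big]=d(r-1)-1.$$

Thus $s\ge\dim\mathcal C$, and $\Phi$ extends equivariantly over $Y$, one orbit of simplices at a time. This proves items 1 and 2.

Item 3 is also proved by induction on $r$. It suffices to find, within any subsequence, a further one along which the difference tends to zero. Pass to a subsequence along which the normalized $C_k$ converge. The normalized $C_k'$ have the same limit.

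If the limit has distinct points, continuity gives the result. Otherwise let $I$ be the set of all labels with some common limit, where $|I|\ge2$. Then $I$ is eventually tight in both sequences. The hypothesis of item 3 is inherited by $I$ and by the collapsed configurations, so (4) gives the result. □

**Theorem 3.3** *For all $d,M\ge1$ there are $N=\ell_d(M)$ Lipschitz maps $\lambda_i:\mathcal S_M(\mathbb R^d)\to\mathbb R^d$ such that every point of every $S$ is among $\lambda_1(S),\dots,\lambda_N(S)$.*

**Proof.** For $d=1$, sort the points. Let $d\ge2$, and let $C$ consist of $M$ distinct points of unit weight. Say that $t\in C$ *occupies place* $i$ if the entry of $\Phi(C)$ in row $i$ and column $t$ is at least $1/N$. Every point occupies some place, and no two points occupy the same one.

It is shown that there is a constant $L$ such that

$$\|t-t'\|\le L\,\delta(C,C') \tag{5}$$

whenever $t\in C$ and $t'\in C'$ occupy the same place.

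Suppose not. Label the offending sequences $C_k$ and $C_k'$ by optimal matchings. After passing to a subsequence there are fixed $i$ and $a\ne b$ such that $t_a\in C_k$ and $t_b'\in C_k'$ occupy place $i$, and

$$\delta(C_k,C_k')=o(h_k),\qquad h_k=\|t_a-t_b\|.$$

It may also be assumed that all the ratios $\|t_j-t_l\|/h_k$ converge in $[0,\infty]$. Call $j$ and $l$ equivalent if this limit is zero. Then $a$ and $b$ lie in different classes.

Each class with more than one member is eventually tight in both sequences, and remains so when other classes are collapsed. Collapse all the classes, giving $\bar C_k$ and $\bar C_k'$. Distinct points of $\bar C_k$ are at least a fixed multiple of $h_k$ apart, whereas corresponding points of $\bar C_k$ and $\bar C_k'$ are $o(h_k)$ apart. By item 3 of proposition 3.2,

$$\Phi(\bar C_k)-\Phi(\bar C_k')\to0.$$

By (4), each column of $\Phi(C_k)$ is a convex combination of the columns of $\Phi(\bar C_k)$ belonging to its class. So row $i$ of $\Phi(\bar C_k)$ has an entry of at least $1/N$ in the block for the class of $a$. Likewise row $i$ of $\Phi(\bar C_k')$ has such an entry in the block for the class of $b$. Each row has at most one non-zero entry, so the two matrices differ by at least $1/N$. This contradiction proves (5).

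Let $\lambda_i(C)$ be the occupant of place $i$, whenever there is one. By (5) and McShane's extension theorem, $\lambda_i$ extends to a Lipschitz map on $\mathcal S_M(\mathbb R^d)$. These maps list all multisets of distinct points. Such multisets are dense, so by continuity all the others are listed as well. □

## 4 The reduction theorems.

Let $E$ be the closure of the set of pairs $(x,v)$ for which $x\in X$ and $v$ is an extreme point of $\partial G(x)$. As $\Gamma$ has a closed graph, $E$ is compact, and each of its members has the form $(x,\nabla_xg(x,t))$ with $t\in\Gamma(x)$.

**Theorem 4.1** *The following are equivalent.*

1. *There is a reduction on $X$.*
2. *The set $E$ has a multiplicity.*
3. *The iteration (2), applied to $E$, is uniformly bounded.*
4. *For some $M$ there is a continuous $S:X\to\mathcal S_M(\mathbb R^n)$ with $v\in S(x)$ for all $(x,v)\in E$.*

*When they hold, the least total $M$ of a multiplicity and the least number $N$ of constraints in a reduction satisfy $M\le N\le\ell_n(M)$.*

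*If $\nabla_xg$ is locally Lipschitz, a reduction of class $C^{1,\alpha}$ exists iff item 4 holds with an $\alpha$-Hölder map $S$.*

**Proof.** Items 2 and 3 are equivalent by proposition 2.4. Item 2 implies item 4, with the same $M$, by proposition 3.1. Conversely, under item 4 the number of occurrences of $v$ in $S(x)$ is a multiplicity on $E$, with total at most $M$.

Given a reduction, put $S(x)=\sum_i[\nabla c_i(x)]$. Each extreme point of $\partial G(x)$ is one of these gradients. Taking closures gives item 4 with $M=N$.

Finally, assume item 4. Let $v_i(x)=\lambda_i(S(x))$, with $\lambda_i$ as in theorem 3.3, and let

$$D_i=\{x\in X:(x,v_i(x))\in E\}.$$

Each $D_i$ is compact. Apply proposition 2.2 to every non-empty $D_i$, obtaining $c_i$. At $x\in X$ all the $c_i$ are at most $G$. The gradients of those which equal $G$ are exactly the vectors $v$ with $(x,v)\in E$, and their convex hull is $\partial G(x)$. Hence the $c_i$ form a reduction.

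Both constructions preserve Hölder exponents, because the $\lambda_i$ are Lipschitz. □

When the multiplicity is carried by the maximizers, the bound involves $p$ in place of $n$.

**Theorem 4.2** *Let the graph of $\Gamma$ over $X$ have a multiplicity with total $M$, and let $N=\ell_p(M)$. Then there are continuous maps $t_1,\dots,t_N:X\to\mathbb R^p$ with*

$$\Gamma(x)\subseteq\{t_1(x),\dots,t_N(x)\}\qquad\forall x\in X, \tag{6}$$

*and there is a reduction on $X$ with at most $N$ constraints.*

**Proof.** Take $t_i=\lambda_i\circ S$, with $S$ from proposition 3.1. Apply proposition 2.2 to each non-empty set $D_i=\{x\in X:t_i(x)\in\Gamma(x)\}$, with $v(x)=\nabla_xg(x,t_i(x))$. □

If the functions $g(\cdot,t)$ are uniformly strongly convex, case 2 of proposition 2.2 shows that the $C^1$ constraints in both theorems can be taken to be convex.

For analytic problems the finiteness hypothesis of [19] is already sufficient. The standard facts about definable sets used below are in [8].

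**Theorem 4.3** *Let $X$, $T$, and the restrictions of $g$ and $\nabla_xg$ to $X\times T$ be definable in an o-minimal structure. This includes semialgebraic data, and the case where $X$ and $T$ are subanalytic and $g$ is analytic near $X\times T$. Then a reduction on $X$ exists iff $E_x$ is finite for every $x\in X$.*

*In particular, suppose $\Gamma(x)$ is finite for every $x\in X$. Then $m=\max_{x\in X}|\Gamma(x)|$ is finite, and there is a reduction with at most $\ell_p(m^{n+1})$ constraints.*

**Proof.** Necessity follows from theorem 4.1. Both $E$ and the graph of $\Gamma$ over $X$ are compact and definable. So let $K$ be a compact definable set with finite fibres. By uniform finiteness these have at most $m$ points, for some $m$. It suffices to construct a multiplicity on $K$ with total at most $m^{n+1}$.

Put $X_n=X$. Given a compact definable set $X_j$ of dimension at most $j$, partition it into finitely many definable pieces, over each of which $K$ is a disjoint union of graphs of continuous functions. Let $X_{j-1}$ be the closure of the union of the frontiers of these pieces. It has dimension less than $j$, and $X_{-1}$ is empty. Each point of $X_j\setminus X_{j-1}$ has a neighbourhood in $X_j$ which lies in a single piece.

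Put $w=m^{n-j}$ over $X_j\setminus X_{j-1}$. Let $e$ lie over a point $x$ of this set, and let $y$ be near $x$. If $y\in X_j$, then only one point of $K_y$ is near $e$, and it has weight $w(e)$. If $y\notin X_j$, then $K_y$ has at most $m$ points, each of weight at most $m^{n-j-1}$. Thus $w$ is a multiplicity. □

For smooth problems there is a sufficient condition which is checked at a single point $x_0$. Let $g$ be $C^\infty$ on $\mathbb R^n\times\mathbb R^p$. Call $T$ *regular* if it is defined by finitely many $C^\infty$ inequalities whose active gradients are linearly independent.

Each subset $J$ of the inequalities active at $\tau\in T$ defines a manifold $F_J$ near $\tau$, on which those inequalities hold with equality. Let $\kappa_J$ be the Milnor number at $\tau$ of $g(x_0,\cdot)$ restricted to $F_J$. This is the codimension, in the ring of smooth germs, of the ideal generated by the partial derivatives. It is zero if $\tau$ is not critical, and one if $F_J$ is a point. Put

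$$\kappa(\tau)=\sum_J\kappa_J.$$

**Theorem 4.4** *Let $g$ be $C^\infty$, let $T$ be regular, and let $\kappa(\tau)\le\kappa<\infty$ for all $\tau\in\Gamma(x_0)$. Then $\Gamma(x_0)$ is finite. On some closed ball about $x_0$ there is a reduction of class $C^{1,1/\kappa}$ with at most*

$$\sum_{\tau\in\Gamma(x_0)}\ell_p(\kappa(\tau))$$

*constraints.*

**Proof.** Fix $\tau\in\Gamma(x_0)$. Every maximizer near $\tau$ is a critical point of $g(x,\cdot)$ on some $F_J$. If $\kappa_J=0$, then $F_J$ has no such points for $(x,t)$ near $(x_0,\tau)$. If $F_J$ is a point, put $S_J(x)=[\tau]$.

In the remaining cases, the finite determinacy and versality theorems [2, §§6, 8] give local coordinates $u$ on $F_J$, depending smoothly on $x$, in which

$$g=P(u)+\sum_ka_k(x)P_k(u)+b(x).$$

Here $P$ and the $P_k$ are polynomials, $a$ and $b$ are smooth, $a(x_0)=0$, and $P$ has Milnor number $\kappa_J$ at the origin.

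For small $a$, the polynomial $P+\sum a_kP_k$ has exactly $\kappa_J$ complex critical points $z_j$ near the origin, counted with multiplicity [2, §5]. For each real vector $q$, the coefficients of $\prod_j(\zeta-q^Tz_j)$ are holomorphic in $a$.

The multiset of roots of a monic polynomial of degree $\kappa_J$ is a locally $1/\kappa_J$-Hölder function of its coefficients [18, appendix A]. Hence every projection of $\sum_j[\operatorname{Re}z_j]$ on a line is $1/\kappa_J$-Hölder in $a$. As $\xi$ is bi-Lipschitz, the same is true of the multiset itself.

Returning to the original coordinates gives a $1/\kappa_J$-Hölder map $S_J(x)\in\mathcal S_{\kappa_J}(\mathbb R^p)$, which contains all the real critical points on $F_J$ near $\tau$. Then $S_\tau=\sum_JS_J$ has $\kappa(\tau)$ points, is $1/\kappa$-Hölder, and contains every maximizer near $\tau$.

In particular the compact set $\Gamma(x_0)$ is discrete, and so finite. On a small ball, the maps $\lambda_i\circ S_\tau$ for all $i$ and $\tau$ together satisfy (6), and are $1/\kappa$-Hölder. The proof is completed as for theorem 4.2, using case 1 of proposition 2.2. □

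A nondegenerate maximizer has $\kappa(\tau)=1$, and contributes one constraint, as in the classical theorem. The quartic in section 1 has $\kappa=3$ at the origin, and reduces there to at most three constraints of class $C^{1,1/3}$.

## 5 Sharpness.

The first result shows that analyticity cannot be replaced by smoothness in theorem 4.3.

**Proposition 5.1** *There is a $C^\infty$ function $g$ on $\mathbb R\times[0,1]$, affine in $x$, which has at most two global maximizers for every $x$, and has no reduction on any non-trivial subinterval of $[0,1]$.*

**Proof.** Let $Q$ be the middle-thirds Cantor set, and $\psi$ the Cantor function. On each gap of length $3^{-k}$, let $b$ be $e^{-k^2}$ times a rescaled copy of a fixed bump, positive inside the gap and flat at its ends. Put $b=0$ on $Q$. Then $b$ is $C^\infty$. So is $\psi b$, because $\psi$ is constant on each gap. Define

$$g(x,t)=\int_0^t(x-\psi(s))\,b(s)\,ds-b(t).$$

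For $0\le x\le1$ the integral is greatest exactly on $\psi^{-1}(x)$. Hence $\Gamma(x)=\psi^{-1}(x)\cap Q$. This consists of the two ends of a gap when $x\in(0,1)$ is a dyadic rational, and of one point otherwise. For $x$ outside $[0,1]$ the only maximizer is $0$ or $1$.

The two ends of a gap give different values of $\nabla_xg=\int_0^tb$. So $G$ fails to be differentiable on a dense subset of $[0,1]$. However, if $G=\max_ic_i$ on an interval, then one of the finitely many closed sets $\{c_i=G\}$ has an interior point, near which $G$ is $C^1$. □

The exponent in theorem 4.4 cannot be raised when $\kappa$ is odd. Take $g(x,t)=xt-t^{\kappa+1}$ and $T=[-1,1]$. Near zero, $G$ is a positive multiple of $|x|^{1+1/\kappa}$. In any reduction, the constraints active at zero have value and derivative zero there. A reduction of class $C^{1,\alpha}$ therefore gives $G(x)=O(|x|^{1+\alpha})$, and so $\alpha\le1/\kappa$.

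The count in theorem 4.2 is considered last. The reduction to prime factors in the proof follows the pattern of [1].

**Theorem 5.2** *For all $p,M\ge1$ there are a polynomial $g$, linear in $x$, and a compact set $X$, with $T=[-1,1]^p$, such that the graph of $\Gamma$ over $X$ has a multiplicity with total $M$, and every reduction on $X$ has at least $p(M-1)+1$ constraints.*

**Proof.** Call a set of pairs $(S,t)$ a *branch* if it has at most one member over each $S$. The following claim is proved by induction on $M$.

*If $U\subset\mathbb R^p$ is an open ball, and $\{(S,t):t\in S\in\mathcal S_M(U)\}$ is covered by $N$ relatively closed branches, then $N\ge p(M-1)+1$.*

This is clear for $M=1$. Let $M\ge2$, and let $t$ occur $m<M$ times in $S$. Then $(S,t)$ lies in at least $p(m-1)+1$ branches. To see this, fix the other points of $S$, and let the $m$ copies of $t$ move in a small ball. If the ball is small enough, only branches containing $(S,t)$ are met, and the inductive hypothesis applies.

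Write $M=qa$ with $q$ prime, and take $U$ to be centred at the origin. For small $\epsilon>0$ consider

$$\Sigma=\Big\{(t_1,\dots,t_q):\ \sum_jt_j=0,\ \sum_j\|t_j\|^2=\epsilon^2\Big\}.$$

This is a sphere of dimension $p(q-1)-1$, on which $\mathbb Z_q$ acts freely by cyclic shifts.

For a point of $\Sigma$ put $S=\sum_ja[t_j]$. Let $r$ be the number of distinct $t_j$, and let $h$ be the number of branches having a member over $S$. Then $2\le r\le q$, and the previous bound gives $h\ge p(M-r)+r$. Hence

$$p(M-q)\le h-r\le N-2.$$

So $h-r$ has at most $k=N-1-p(M-q)$ level sets, each invariant under $\mathbb Z_q$.

Both $h$ and $-r$ are upper semi-continuous, so both are locally constant on each level set. It follows that the set of branches met, and the pattern of coincidences among the $t_j$, are locally constant there. So too is the set of indices $j$ for which $(S,t_j)$ lies in the first branch met. This is a non-empty proper subset of $\mathbb Z_q$, and $\mathbb Z_q$ acts freely on such subsets.

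Each level set $Y$ therefore splits into $q$ relatively open parts $Y^i$, which are permuted cyclically. Enlarge these to the disjoint open sets

$$\{z\in\Sigma:\operatorname{dist}(z,Y^i)<\operatorname{dist}(z,Y\setminus Y^i)\}.$$

An invariant partition of unity now gives an equivariant map from $\Sigma$ to the join of $k$ copies of $\mathbb Z_q$, which is a free complex of dimension $k-1$. By Dold's theorem [7], such a map requires $k-1\ge\dim\Sigma$. Hence $k\ge p(q-1)$, which is the claim.

Now let $g(x,t)=\sum_{|\beta|\le2M}x_\beta t^\beta$. For $S\in\mathcal S_M(T)$, let $x(S)$ be the coefficient vector of $-\prod_j\|t-t_j\|^2$. The map $S\mapsto x(S)$ is continuous and injective, so it is a homeomorphism onto a compact set $X$. The maximizers at $x(S)$ are the points of $S$, and counting repetitions gives a multiplicity with total $M$.

The gradients $\nabla_xg=(t^\beta)$ at distinct points of $T$ are distinct. Each is an extreme point of the convex hull of all of them, since $-\|t-t_j\|^2$ is a linear function of $(t^\beta)$ which is maximized only at $t_j$. For any reduction, the sets

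$$\{(S,t):\ t\in S,\ c_i(x(S))=0,\ \nabla c_i(x(S))=(t^\beta)\}$$

are therefore closed branches which cover all pairs $(S,t)$ with $t\in S$. The claim completes the proof. □

## 6 Conclusion.

A semi-infinite constraint has a finite $C^1$ reduction on a compact set exactly when the closure of its set of extreme active gradients has a multiplicity. For analytic data on compact subanalytic sets, the finiteness hypothesis of Price and Coope guarantees this, so their penalty function is that of a finite $C^1$ programme. For $C^\infty$ data it does not, and their hypothesis covers problems which have no finite reduction at all.

The bound in theorem 4.2 is exact when $p=1$ or $M\le2$. In general it exceeds the lower bound of theorem 5.2 by at most $M-2$, and this gap has not been closed. The set $X$ used for the lower bound has empty interior. Finally, the results establish existence only; no efficient way of computing the reduced constraints is claimed.
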